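# A short proof of the Mendelson–Paouris bound on the singular values of random matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, elementary proof of a theorem of Mendelson and Paouris. Suppose that the rows of an $N\times n$ matrix, $N\ge n$, are iid and isotropic, have Euclidean norm $O((Nn)^{1/4})$, and have linear functionals uniformly bounded in $L_p$ for some $p>8$. Then, with high probability, all its singular values are $\sqrt N\,(1+O(\sqrt{n/N}))$. One greedy selection of rows replaces the decoupling, the multiscale nets and the dimension reduction of the original proof. The argument retains the original probability estimate and works unchanged for every $p>4$, the range in which Tikhomirov obtained this rate.

## 1 Introduction

Let $X$ be an isotropic random vector in $\mathbb R^n$, so that $\mathbb E\langle X,t\rangle^2=1$ for every $t\in S^{n-1}$. Let $X_1,\dots,X_N$ be independent copies of $X$, with $N\ge n$, and let $\Gamma$ be the matrix with rows $N^{-1/2}X_i$. If $X$ has iid centred coordinates with a finite fourth moment, the Bai–Yin theorem [4] places the extreme singular values of $\Gamma$ near $1\pm\sqrt{n/N}$ as $n$ and $N$ grow proportionally. We are concerned with bounds of the same order for fixed $n$ and $N$, without independence of the coordinates.

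Put
$$
\Delta=\sup_{t\in S^{n-1}}\Big|\sum_{i=1}^N\big(\langle X_i,t\rangle^2-1\big)\Big|,\qquad M=\max_{i\le N}\|X_i\|.
$$
Every singular value $s$ of $\Gamma$ satisfies $|s-1|\le|s^2-1|\le\Delta/N$. It is therefore enough to bound $\Delta$ by a multiple of $\sqrt{Nn}$. Adamczak, Litvak, Pajor and Tomczak-Jaegermann [2, 3] did so for subexponential linear functionals, under a suitable bound on $M$. Mendelson and Paouris showed that finitely many moments suffice.

**Theorem 1.1** ([9, Theorem 1.2]) *Let $X$ be isotropic and $N\ge n$. Suppose that $M\le C_0(Nn)^{1/4}$ and that $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa_1$ for some $p>8$. Let $k_0$ be the least positive integer with $k_0\log(eN/k_0)\ge n$. For $1\le\beta\le c_1k_0$,*
$$
\Pr\big(\Delta\le c_4\sqrt{Nn}\big)\ge1-c_2\big(N^{-\beta}+e^{-c_3n}\big),
$$
*with constants $c_1,\dots,c_4$ depending only on $\beta,p,C_0,\kappa_1$.*

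We prove the following statement, which contains Theorem 1.1.

**Theorem 1.2** *There is an absolute constant $c$ with the following property. Let $X$ be isotropic, $N\ge n$, $p>4$ and $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa_1$. For every $\beta\ge1$, with probability at least $1-N^{-\beta}-3e^{-n}$,*
$$
\Delta\le c\Big(1+\frac{\beta}{p-4}\Big)\big(M^2+\kappa_1^2\sqrt{Nn}\big).
$$

A different choice of parameters in the same proof recovers the subexponential result [9, Theorem 1.3]. Here $\|Z\|_{\psi_1}=\inf\{s>0:\mathbb Ee^{|Z|/s}\le2\}$.

**Theorem 1.3** *There is an absolute constant $c$ with the following property. Let $X$ be isotropic, $N\ge n$ and $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{\psi_1}\le\kappa_2$. With probability at least $1-\exp(-(Nn)^{1/4})-3e^{-n}$,*
$$
\Delta\le c\big(M^2+\kappa_2^2\sqrt{Nn}\big).
$$

The contribution of this note is the proof, as the range $p>4$ is already known. Guédon, Litvak, Pajor and Tomczak-Jaegermann [7] treated $4<p\le8$ with a weaker rate. Tikhomirov [11, Corollary 2] then bounded $\Delta$ by a multiple of $M^2+\kappa_1^2\sqrt{Nn}$ for every $p>4$ and $N\ge2n$, with probability at least $1-1/n$. He also obtained estimates for $2<p\le4$, which we do not consider. Abdalla and Zhivotovskiy [1] proved a dimension-free version for $p>4$.

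In each of these works the difficulty is to control the largest coordinates of $(\langle X_i,t\rangle)_{i\le N}$ for all $t$ at once. The proofs in [9, 7] decouple a quadratic form by a random partition of the sample. They then run a recursion over the sparsity level, with new nets at each level. Those in [11, 1] keep this scheme and add a colouring of the sample and a sparsification lemma.

None of these steps appears below, and neither does symmetrization. The large coordinates are handled by a union bound over integer vectors (Lemma 2.1) and a deterministic induction (Lemma 2.2). The induction is modelled on Novikoff's analysis of the perceptron [10]. The remaining step (Lemma 2.3) is the usual truncation argument, which goes back to Bourgain [6] and to [2, 3]. The only results we quote are the scalar Bernstein inequality and the standard facts about a $1/4$-net of the sphere.

We write $\|\cdot\|$ for the Euclidean norm in any dimension, and $(x_i^*)$ for the numbers $|x_i|$ listed in non-increasing order. The notation $a\lesssim b$ means that $a\le cb$ with an absolute constant $c$. The bound $\binom Nk\le(eN/k)^k$ is used without comment.

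## 2 The Proof

The quantity to be controlled is
$$
A=\sup_{t\in S^{n-1}}\ \max_{|I|\le n}\Big(\sum_{i\in I}\langle X_i,t\rangle^2\Big)^{1/2}.
$$
For $1\le r\le n$ and $z\in\mathbb R^N$, set
$$
\mathcal Z_r=\{z\in\mathbb Z^N:\ |\operatorname{supp}z|\le r,\ \|z\|^2\le N\},\qquad W(z)=\sum_{j=1}^Nz_jX_j,\qquad \rho_r=\frac{2eN}{r}.
$$
We first show that an integer combination of a few rows is almost orthogonal to most of the other rows. Given an integer $d\ge1$ and a vector $\theta=(\theta_1,\dots,\theta_n)$ of positive thresholds, consider the property
$$
\big|\{i\notin\operatorname{supp}z:\ |\langle X_i,W(z)\rangle|>\theta_r\|W(z)\|\}\big|<dr\qquad\text{for all }1\le r\le n,\ z\in\mathcal Z_r.\tag{2.1}
$$

**Lemma 2.1** *In the setting of Theorem 1.2, let $d=\lceil4(\beta+2)/(p-4)\rceil$ and $\theta_r=\kappa_1\rho_r^{1/4}$. Then (2.1) holds with probability at least $1-N^{-\beta}$.*

**Proof.** If $z\in\mathcal Z_r$, then $\sum_j|z_j|\le\|z\|^2\le N$. So $z$ is determined by $r$ positions, $r$ signs, and $r$ non-negative integers whose sum is at most $N$. Hence
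$$
|\mathcal Z_r|\le\binom Nr2^r\binom{N+r}{r}\le\rho_r^{2r}.
$$

Fix $z\in\mathcal Z_r$ and condition on $(X_j)_{j\in\operatorname{supp}z}$, which fixes $W(z)$. The indices outside $\operatorname{supp}z$ then belong to the set in (2.1) independently, each with probability at most
$$
q_r=\sup_{t\in S^{n-1}}\Pr(|\langle X,t\rangle|>\theta_r).
$$
(If $W(z)=0$, that set is empty.) There are at most $\binom N{dr}\le\rho_r^{dr}$ ways to choose $dr$ indices. By the union bound, (2.1) fails with probability at most
$$
\sum_{r=1}^n\rho_r^{2r}(\rho_rq_r)^{dr}.\tag{2.2}
$$

Markov's inequality gives $q_r\le\rho_r^{-p/4}$, so by the choice of $d$ the $r$-th term is at most $\rho_r^{-\beta r}$. Since $\rho_r^r\ge(2e)^rN/r\ge2^rN$, the sum is at most $N^{-\beta}$. ∎

The next lemma is the main step, and it involves no probability. Given a direction $t$, we select rows one at a time. Each has a large inner product with $t$ and is almost orthogonal to a weighted sum of the rows selected before it. Almost orthogonality keeps the sum short, and a short vector cannot have a large inner product with $t$.

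**Lemma 2.2** *Let $N\ge n$, and let $X_1,\dots,X_N\in\mathbb R^n$ be any vectors that satisfy (2.1). Then*
$$
A^2\le5(d+1)(M+2\|\theta\|)^2.
$$

**Proof.** Put $D=d+1$, $m=\lfloor n/D\rfloor$ and $B=M+2\|\theta\|$. Fix $t\in\mathbb R^n$ with $\|t\|=\sqrt N/B$, and let $x_i=\langle X_i,t\rangle$. By homogeneity, it suffices to show that $\sum_{i\le n}(x_i^*)^2\le5DN$.

We shall select distinct indices $j_1,\dots,j_m$. Once $j_r$ is selected, let $a_r$ be the integer obtained by rounding $x_{j_r}$ towards zero, and put
$$
w_r=\sum_{s\le r}a_sX_{j_s},\qquad\sigma_r=\Big(\sum_{s\le r}a_s^2\Big)^{1/2},
$$
with $w_0=0$ and $\sigma_0=0$. We claim that the selection can be made so that, for $1\le r\le m$,
$$
|x_{j_r}|\ge x^*_{Dr},\qquad|\langle X_{j_r},w_{r-1}\rangle|\le\theta_r\|w_{r-1}\|,\qquad\sigma_r^2\le N.\tag{2.3}
$$

Suppose that this has been done up to step $r-1$. As $\sigma_{r-1}^2\le N$, we have $w_{r-1}=W(z)$ for some $z\in\mathcal Z_r$ supported in $\{j_1,\dots,j_{r-1}\}$. Consider the indices of the $Dr=r+dr$ largest numbers $|x_i|$. At most $r-1$ of them have been used. By (2.1), fewer than $dr$ of the unused ones violate the second condition in (2.3). So some unused index $j_r$ satisfies the first two conditions.

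The third condition is then automatic. Let $\omega=\max_{s\le r}\|w_s\|$. For $1\le s\le r$,
$$
\|w_s\|^2-\|w_{s-1}\|^2=a_s^2\|X_{j_s}\|^2+2a_s\langle X_{j_s},w_{s-1}\rangle\le M^2a_s^2+2\omega\theta_s|a_s|.
$$
Summing and applying the Cauchy–Schwarz inequality, we get $\omega^2\le M^2\sigma_r^2+2\omega\|\theta\|\sigma_r$, and hence $\omega\le B\sigma_r$. Rounding towards zero ensures that $a_s^2\le a_sx_{j_s}$. Therefore
$$
\sigma_r^2\le\sum_{s\le r}a_sx_{j_s}=\langle w_r,t\rangle\le B\sigma_r\|t\|=\sigma_r\sqrt N.\tag{2.4}
$$
Thus $\sigma_r^2\le N$, and the claim is proved.

By (2.3), $x_{Dr}^*\le|a_r|+1$, so $\sum_{r\le m}(x^*_{Dr})^2\le2\sigma_m^2+2m\le4N$. Also $x_1^*\le M\|t\|\le\sqrt N$. Split $\{1,\dots,n\}$ into consecutive blocks starting at $1,D,2D,\dots,mD$. Each block has at most $D$ elements, so by monotonicity
$$
\sum_{i\le n}(x_i^*)^2\le D\Big((x_1^*)^2+\sum_{r=1}^m(x^*_{Dr})^2\Big)\le5DN.\qquad∎
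$$

It remains to pass from $A$ to $\Delta$. We use two standard facts.

* There is a set $\mathcal N\subset S^{n-1}$ (a $1/4$-net) with $|\mathcal N|\le9^n$ such that $\sup_{t\in S^{n-1}}|\langle Tt,t\rangle|\le2\max_{t\in\mathcal N}|\langle Tt,t\rangle|$ for every symmetric matrix $T$ [14, Lemmas 5.2 and 5.4].
* Bernstein's inequality [5, Section 2.8]: if $\eta_1,\dots,\eta_N$ are independent, take values in $[0,L]$ and satisfy $\sum_i\mathbb E\eta_i^2\le v$, then for $u>0$,
$$
\Pr\Big(\Big|\sum_i(\eta_i-\mathbb E\eta_i)\Big|>u\Big)\le2\exp\Big(-\frac{u^2}{2v+2Lu/3}\Big).
$$

**Lemma 2.3** *Let $X$ be isotropic, $N\ge n$ and $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_4}\le\kappa$. With probability at least $1-3e^{-n}$,*
$$
\Delta\le2A^2+104\,\kappa^2\sqrt{Nn}.
$$

**Proof.** Let $L=13\kappa^2\sqrt{N/n}$, so that $N\kappa^4=nL^2/169$. Fix $t\in\mathcal N$, and put $\xi_i=\langle X_i,t\rangle^2$ and $\eta_i=\min\{\xi_i,L\}$. Then $\mathbb E\xi_i=1$, $\mathbb E\xi_i^2\le\kappa^4$, and
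$$
\Big|\sum_i(\xi_i-1)\Big|\le\sum_i(\xi_i-\eta_i)+\Big|\sum_i(\eta_i-\mathbb E\eta_i)\Big|+\sum_i\mathbb E(\xi_i-\eta_i).
$$
The first term is at most $A^2$ unless at least $n$ of the $\xi_i$ exceed $L$. That event has probability at most
$$
\binom Nn\Big(\frac{\kappa^4}{L^2}\Big)^n\le\Big(\frac e{169}\Big)^n\le e^{-4n}.
$$
By Bernstein's inequality with $v=nL^2/169$, the second term exceeds $3nL$ with probability at most $2e^{-4n}$. Since $\xi_i-\eta_i\le\xi_i^2/L$, the third term is at most $N\kappa^4/L\le nL$.

Hence, outside an event of probability $3\cdot9^ne^{-4n}\le3e^{-n}$, the left-hand side is at most $A^2+4nL=A^2+52\kappa^2\sqrt{Nn}$ for every $t\in\mathcal N$. Passing from $\mathcal N$ to the sphere doubles this bound. ∎

**Proof of Theorems 1.2 and 1.1.** Take $d$ and $\theta$ as in Lemma 2.1. Then $d+1\lesssim1+\beta/(p-4)$. Moreover,
$$
\sum_{r=1}^n\rho_r^{1/2}=\sqrt{2eN}\sum_{r=1}^nr^{-1/2}\le5\sqrt{Nn},\tag{2.5}
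$$
so $\|\theta\|^2\le5\kappa_1^2\sqrt{Nn}$. By Lemmas 2.1 and 2.2, with probability at least $1-N^{-\beta}$,
$$
A^2\le10(d+1)\big(M^2+20\kappa_1^2\sqrt{Nn}\big).
$$
Lemma 2.3 with $\kappa=\kappa_1$ now gives Theorem 1.2. Inserting $M^2\le C_0^2\sqrt{Nn}$ gives Theorem 1.1, with $c_2=3$, $c_3=1$ and no upper restriction on $\beta$. ∎

**Proof of Theorem 1.3.** The bound (2.2) on the probability that (2.1) fails is valid for every $d$ and $\theta$. Put $u=(Nn)^{1/4}$, $d=1$ and $\theta_r=\kappa_2(5\log\rho_r+u/r)$. Then
$$
q_r\le2e^{-\theta_r/\kappa_2}\le\rho_r^{-4}e^{-u/r},
$$
so (2.2) is at most $e^{-u}\sum_r\rho_r^{-r}\le e^{-u}$. From $\log\rho_r\le4\rho_r^{1/4}$, (2.5) and $\sum_r r^{-2}\le2$, we get $\|\theta\|^2\lesssim\kappa_2^2\sqrt{Nn}$. Finally, $\mathbb E\langle X,t\rangle^4\le24\kappa_2^4$ for $t\in S^{n-1}$. The theorem follows from Lemma 2.2 and from Lemma 2.3 with $\kappa=3\kappa_2$. ∎

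### 2.1 Final Remarks

Several of the ideas above have earlier sources. The reduction to the large coordinates is due to Bourgain [6]. The parameter $A$ and the scale $(Nn)^{1/4}$ come from [2, 3].

The closest precedent for our treatment of $A$ is Vershynin's decoupling [12, Proposition 2.1]. It replaces $t$ by a vector spanned by a small fraction of the relevant rows, so that the other rows can pay for a union bound. That construction uses random selection at one level of the coordinates, and gives a weak-$\ell_2$ estimate. Its refinement in [13] gives an $\ell_2$ estimate with an iterated logarithmic loss. Tikhomirov's sparsification lemma [11] makes the union bound cheap in a similar way. His colouring is also greedy, but it produces pairwise almost orthogonality, whereas (2.3) compares each new row with a running sum.

The comparison of $\langle w_r,t\rangle$ with $\|w_r\|$ in (2.4) is Novikoff's argument [10], here with weights and margins that change from step to step. Conditioning on the few sample points that describe a vector, as in Lemma 2.1, is the sample compression principle of Littlestone and Warmuth [8]. What appears to be new is their combination in Lemma 2.2.

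Two features of that lemma account for the short proof. First, one sum $w_r$ runs through all sizes of coordinates. The diagonal term $M$ is therefore paid only once, and no recursion over scales is needed. Second, the coefficients are integers from the start, and (2.4) keeps them within the finite sets $\mathcal Z_r$. So $w_r$ never has to be approximated by a point of a net.

Finally, (2.2) shows why $p>4$ suffices. Each of the $dr$ tested rows contributes a factor $\rho_r^{1-p/4}$, while the cost $\rho_r^{2r}$ of describing $W(z)$ does not depend on $d$. In [9], about as many rows define the direction as are tested against it, which leads to the condition $p/4-1>1$. Here $d$ may be as large as needed, because keeping only every $(d+1)$-th term of a monotone sequence costs just a factor $d+1$. The condition becomes $p/4-1>0$.

## References

[1] P. Abdalla, N. Zhivotovskiy, Covariance estimation: optimal dimension-free guarantees for adversarial corruption and heavy tails, J. Eur. Math. Soc. 28, 1809–1847, 2026.

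[2] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles, J. Amer. Math. Soc. 23, 535–561, 2010.

[3] R. Adamczak, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, Sharp bounds on the rate of convergence of the empirical covariance matrix, C. R. Math. Acad. Sci. Paris 349, 195–200, 2011.

[4] Z. D. Bai, Y. Q. Yin, Limit of the smallest eigenvalue of a large dimensional sample covariance matrix, Ann. Probab. 21, 1275–1294, 1993.

[5] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[6] J. Bourgain, Random points in isotropic convex sets, in *Convex Geometric Analysis*, Math. Sci. Res. Inst. Publ. 34, 53–58, 1999.

[7] O. Guédon, A. Litvak, A. Pajor, N. Tomczak-Jaegermann, On the interval of fluctuation of the singular values of random matrices, J. Eur. Math. Soc. 19, 1469–1505, 2017.

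[8] N. Littlestone, M. Warmuth, Relating data compression and learnability, manuscript, 1986.

[9] S. Mendelson, G. Paouris, On the singular values of random matrices, J. Eur. Math. Soc. 16, 823–834, 2014.

[10] A. Novikoff, On convergence proofs on perceptrons, Proc. Symposium on the Mathematical Theory of Automata, Polytechnic Institute of Brooklyn, 615–622, 1962.

[11] K. Tikhomirov, Sample covariance matrices of heavy-tailed distributions, Int. Math. Res. Not. 2018(20), 6254–6289. Numbering as in arXiv:1606.03557.

[12] R. Vershynin, Approximating the moments of marginals of high-dimensional distributions, Ann. Probab. 39, 1591–1606, 2011.

[13] R. Vershynin, How close is the sample covariance matrix to the actual covariance matrix?, J. Theoret. Probab. 25, 655–686, 2012.

[14] R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, in *Compressed Sensing: Theory and Applications*, Cambridge University Press, 2012. arXiv:1011.3027.
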